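# Shortest universal experiments for derivative free data-driven stabilization at any sampling period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Possieri's derivative free method stabilizes an unknown continuous-time linear plant whenever its filtered and sampled input-output data satisfy a rank condition. This paper asks which experiments, fixed in advance, enforce that condition for every plant of known order and every initial state. Data are assumed exact. For minimal single-input single-output plants of order $n$, the input $1/(1+t)$ does so with $4n+1$ equally spaced samples, at any sampling period and with no bound on the poles. If the filters have real poles, no input and no sampling schedule can use fewer samples. If the filters may be tuned, the minimum is $3n+1$ for even $n$ and $3n+2$ for odd $n$. A smooth input succeeds with $4n+1$ equally spaced samples for all orders, periods, and starting times if and only if it is, up to sign, the Laplace transform of a positive measure with infinite support. The minimal lengths are also found for the multivariable plants covered by the method.

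## I. Introduction

The goal of this paper is to make the experiment in [1] independent of the unknown plant. In [1], the input and the output are filtered and sampled, a transient is projected out, and a linear matrix inequality (LMI) gives a stabilizing controller if the resulting data matrix has full row rank. In the single-input single-output (SISO) case, [1, Prop. 1] guarantees this with a piecewise constant input and $N\ge 8n+4$ samples. However, the sampling period must be non-pathological for the plant, and the plant must share no pole with the filters. Neither hypothesis can be checked from the order alone.

Non-pathological sampling is also assumed in the continuous-time fundamental lemma of [2] and in the online design of [3], which attains the minimal length for state measurements. In [4], the rank condition is a hypothesis. The results of [5], [6] use time derivatives of the data, and those of [7] use a continuum of data. For stable plants, multisines allow the frequency response to be identified without the Nyquist restriction [8]. The notion of a universal input is borrowed from the discrete-time work [9], where universality is shown to be equivalent to persistency of excitation, that is, to full rank of a Hankel matrix.

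Relative to these works, the contributions are as follows:

1. Explicit finite experiments are given that need no hypothesis on the spectrum of the plant (Theorems 1 and 1′).
2. Their length is shown to be minimal over all inputs and schedules, both for filters with real poles and for freely chosen filters (Theorems 2 and 2′).
3. For SISO plants of order $n\ge2$ and $4n+1$ fast uniform samples, full rank of the Hankel matrix of the input derivatives is shown to be insufficient. If this matrix is nonsingular, universality holds exactly when it is *definite* (Theorem 3).
4. The smooth scalar inputs that work with $4n+1$ uniform samples for all orders and time windows are characterized (Theorem 4).

*Notation.* The Laplace transform of $f$ is $\hat f$. Let $D=\mathrm d/\mathrm dt$ and, for a period $T>0$, let $(Ef)(t)=f(t+T)$. Polynomials are real unless stated otherwise. A symmetric matrix is *definite* if it is positive or negative definite. Its *inertia* is the pair of its numbers of positive and negative eigenvalues. Let $\varepsilon_n=0$ for even $n$ and $\varepsilon_n=1$ for odd $n$.

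## II. Universal experiments for the synthesis of an output feedback controller

Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx,$$
with $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$, $x(t)\in\mathbb R^h$, and $h=pn$. Call it *admissible* if $(A,B)$ is reachable and $\operatorname{col}(C,CA,\dots,CA^{n-1})$ is invertible. This is the class treated in [1]. For $m=p=1$, it consists of all minimal plants of order $n$.

A *filter* is a pair $(c,\beta)$, where $c$ is a monic Hurwitz polynomial of degree $n$, $\beta\in\mathbb R$, and $c(-\beta)\neq0$. Let
$$d(s)=(s+\beta)c(s),\qquad \mathcal T=\{e:\ \hat e=w/d,\ \deg w<n\}.$$
Thus $\mathcal T$ is the space of solutions of $d(D)e=0$ with $e(0)=0$. These are the transients that are removed in [1].

An *experiment of length $N$* consists of instants $0=t_0<t_1<\dots<t_N$ and a piecewise continuous input on $[0,t_N]$. It is *uniform* if $t_k=kT$.

**Algorithm 1** (the method of [1]).

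1. Generate the signals $\chi,\phi,\upsilon$ and $\delta=\chi-\beta\phi$, where
$$\hat\chi=\frac{\operatorname{col}(\hat u,\dots,s^{n-1}\hat u,\hat y,\dots,s^{n-1}\hat y)}{c(s)},\qquad \hat\phi=\frac{\hat\chi}{s+\beta},\qquad \hat\upsilon=\frac{\hat u}{s+\beta}.$$
2. Arrange the values of $\delta,\phi,\upsilon$ at $t_1,\dots,t_N$ as the columns of $\Delta,\Phi,\Upsilon$.
3. Let the columns of $W$ be a basis of the orthogonal complement of $\mathcal T_N=\{(e(t_k))_{k=1}^N:e\in\mathcal T\}$.
4. Declare failure unless
$$\operatorname{rank}\operatorname{col}(\Phi W,\Upsilon W)=(m+p)n+m.\tag{1}$$
5. Find $Z$ such that $\Phi WZ$ is symmetric positive definite and $\Delta WZ+(\Delta WZ)^\top\prec0$. Return the controller $u=\Upsilon WZ(\Phi WZ)^{-1}\chi$.

If the plant is admissible and (1) holds, then the LMI is feasible and the controller is stabilizing [1, Cor. 1, Thm. 2, Sec. IV]. An experiment is therefore called *universal*, for a given filter, if (1) holds for every admissible plant and every $x(0)$.

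Let $q$ be a monic polynomial and $b$ a $1\times m$ polynomial row with $\deg b<\deg q$. A *$(q,b)$-response* is a function $f$ such that
$$\hat f=(b\hat u+\rho)/q\quad\text{for some polynomial }\rho\text{ with }\deg\rho<\deg q.$$
One has $f(0)=0$ exactly when $\deg\rho\le\deg q-2$. For smooth $u$, the $(q,b)$-responses are the solutions of $q(D)f=b(D)u$. The next lemma, proved in Appendix A, reduces universality to a question about zeros.

**Lemma 1.**

(a) *If an experiment is not universal, then some $(ad,b)$-response vanishes at $t_0,\dots,t_N$, with $a$ monic of degree $h$ and $b\ne0$.*

(b) *Suppose that an $(ad,b)$-response vanishes at $t_0,\dots,t_N$, where $a$ is monic, $0\le\deg a\le h$, $b\neq0$, and $b(\lambda)\ne0$ at every root $\lambda$ of $a$. Then the experiment is not universal.*

The requirement $b\ne0$ in (a) is what leaves room for uniform sampling. The free oscillation $\sin(2\pi t/T)$ vanishes on the grid, but it has $b=0$ and does not by itself cause a loss of rank.

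## III. The single-input single-output case

In this section $m=p=1$. Section III-A determines the minimal length of a universal experiment, and Section III-B describes the inputs that succeed with $4n+1$ uniform samples.

### A. Universal experiments of minimal length

An input that is held on the sampling grid is never universal, whatever its length.

**Proposition 1.** *Let $n\geq2$. If $u$ is constant on each interval $[kT,(k+1)T)$ and all sampling instants are multiples of $T$, then the experiment is not universal.*

*Proof.* Let $\Omega=2\pi/T$ and $a=s^2+\Omega^2$. The function $\Omega^{-1}\int_0^t\sin(\Omega(t-\tau))u(\tau)\,\mathrm d\tau$ is an $(ad,d)$-response and vanishes at the multiples of $T$. Since $d(\pm\mathrm i\Omega)\ne0$, Lemma 1(b) applies. ∎

Consider instead the following inputs.

**Assumption 1.** On $[0,t_N]$, one has $u(t)=\int_{\mathbb R}e^{st}\,\mathrm d\sigma(s)<\infty$, where $\sigma$ is a positive Borel measure with infinite support.

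Examples are $1/(1+t)$ and $e^{t^2}$. Define also the *tuned filter* by $\beta>0$ and
$$c(s)=(s+2\beta)^{\varepsilon_n}\prod_{k=1}^{\lfloor n/2\rfloor}\left((s+\beta)^2+(2\pi k/T)^2\right).\tag{2}$$
Its poles alias on purpose. For even $n$, every transient vanishes on the grid, so one can take $W=I$. The next theorem is proved in Appendix B.

**Theorem 1.** *Let Assumption 1 hold. For every $T>0$ and every filter, a uniform experiment with $N\ge4n+1$ is universal. With the filter (2), $N\ge3n+1+\varepsilon_n$ suffices.*

Both lengths are sharp, as proved in Appendix C.

**Theorem 2.** *Every universal experiment, with any input and any sampling instants, satisfies*
$$N\ge3n+1+\dim\mathcal T_N\ge 3n+1+\varepsilon_n.$$
*It satisfies $N\ge4n+1$ if $c$ has only real roots. The same holds if the experiment is uniform and $\lambda\mapsto e^{\lambda T}$ is injective on the set of roots of $d$.*

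The same arguments apply to unfiltered samples; see Appendix D.

**Corollary 1.** *Consider strictly proper SISO systems of order at most $n$ with unknown initial state. If the input is known and satisfies Assumption 1 on $[0,(4n-1)T]$, then the $4n$ values $y(0),y(T),\dots,y((4n-1)T)$ determine the transfer function, for every $T>0$. No input and no set of $4n-1$ instants have this property.*

### B. Characterization of the inputs

For a smooth input, let $H_k(t)=[u^{(i+j)}(t)]_{i,j=0}^{k-1}$. The next theorem, proved in Appendix E, shows that some positivity is unavoidable.

**Theorem 3.** *Fix $n\ge2$ and a filter, and let $r=2n+1+\lfloor n/2\rfloor$. Let $u$ be $C^\infty$ near $0$, with $H_r(0)$ nonsingular. There is $T_0>0$ such that, for every $T\in(0,T_0)$, the uniform experiment with $N=4n+1$ is universal if and only if $H_r(0)$ is definite.*

The threshold $T_0$ depends only on the input and the filter, although the poles of the plant are unbounded.

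**Remark 1.** Let $u=\sum_j\alpha_j\cos(\Omega_jt)$, with $\alpha_j>0$ and at least $r/2$ distinct positive frequencies. Then $H_r(0)=SGS$, where $S=\operatorname{diag}(1,\mathrm i,\dots,\mathrm i^{r-1})$ and $G$ is the moment matrix of a positive measure with at least $r$ atoms. Hence $H_r(0)$ is nonsingular, and it is indefinite because $u(0)>0>u''(0)$. However many frequencies it has, such a multisine is not universal with $4n+1$ uniform samples once $T$ is small.

Imposing universality for all orders gives a converse to Theorem 1, proved in Appendix F.

**Theorem 4.** *Let $u$ be $C^\infty$ on an open interval $I$, and fix one filter for each order. The following are equivalent.*

(i) *For all $n\ge1$, $\tau\in I$, and $T>0$ with $\tau+(4n+1)T\in I$, the uniform experiment of length $4n+1$ with input $u(\tau+\cdot)$ is universal.*

(ii) *Either $u$ or $-u$ equals $\int_{\mathbb R}e^{st}\,\mathrm d\sigma(s)$ on $I$, for a positive Borel measure $\sigma$ with infinite support.*

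## IV. Extension to multi-input multi-output systems

Let $m$ and $p$ be arbitrary, and let
$$N_0=m(h+n+1)+h,$$
which equals $3n+1$ in the SISO case. The input channels are separated by giving them disjoint ranges of exponents.

**Assumption 1′.** Each component $u_j$ satisfies Assumption 1 with a measure $\sigma_j$, and $\sigma_1,\dots,\sigma_m$ are concentrated on pairwise disjoint intervals.

An example is $u_j(t)=\int_{j-1}^{j}e^{-st}\,\mathrm ds$. The following results are proved in Appendices B and C.

**Theorem 1′.** *Let Assumption 1′ hold. For every $T>0$ and every filter, a uniform experiment with $N\ge N_0+n$ is universal. With the filter (2), $N\ge N_0+\varepsilon_n$ suffices.*

**Theorem 2′.** *Every universal experiment satisfies $N\ge N_0+\dim\mathcal T_N\ge N_0+\varepsilon_n$. In the two cases listed in Theorem 2, it satisfies $N\ge N_0+n$.*

## V. Conclusions

With a suitable input, the method of [1] needs no information on the poles of an admissible plant, and the shortest experiment with this guarantee is uniformly sampled. For smooth scalar inputs and $4n+1$ fast uniform samples, definiteness of a Hankel matrix takes the role that full rank has in discrete time.

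All results concern exact data and exact sampling instants, and no noise margin is claimed. Positive definite Hankel matrices are exponentially ill-conditioned [10], so numerical difficulties should be expected for large $n$. The singular case of Theorem 3 and a multi-input version of Theorem 4 are not settled here.

## Appendix

### A. Proof of Lemma 1

Condition (1) fails exactly when a nontrivial linear combination of the entries of $\phi$ and $\upsilon$ agrees with an element of $\mathcal T$ at $t_1,\dots,t_N$. The polynomials $1,\dots,s^{n-1},c$ form a basis of those of degree at most $n$. Hence these combinations have the transforms
$$\Big(g_0\hat u+\sum_{i<n}k_is^i\hat y\Big)\Big/d,\qquad \deg g_0\le n,\quad (g_0,k_0,\dots,k_{n-1})\ne0.$$
Substitute
$$s^i\hat y=CA^i\hat x+\sum_{l<i}s^{i-1-l}CA^l\big(B\hat u+x(0)\big).$$
By admissibility, the map $(k_i)\mapsto\gamma=\sum_ik_iCA^i$ is a bijection onto $\mathbb R^{1\times h}$. Therefore (1) fails if and only if some function $f$ with
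$$\hat f=\frac{g\hat u+\gamma\hat x+w}{d},\qquad \deg g\le n,\quad\deg w<n,\quad(g,\gamma)\ne0,\tag{3}$$
vanishes at $t_1,\dots,t_N$.

(a) Let $a=\det(sI-A)$. The function in (3) vanishes at $0$ and is an $(ad,b)$-response with $b/a=g+\gamma(sI-A)^{-1}B$. If $b=0$, the polynomial part gives $g=0$, and reachability gives $\gamma=0$. Thus $b\ne0$.

(b) Write $\hat f=(b\hat u+\rho)/(ad)$. Since $f(0)=0$, one has $\deg\rho<\deg a+n$. Division by $a$ gives $b=ag+b_0$ and $\rho=aw+\rho_0$, with $\deg g\le n$ and $\deg w<n$.

Let $(A',B',\gamma')$ be the observer form realization of $b_0/a$, which is empty if $a=1$. It is reachable because $b_0$ is nonzero at each root of $a$. Choose its initial state so that $\gamma'\hat x'=(b_0\hat u+\rho_0)/a$.

Append $h-\deg a$ modes $\dot x_j=\lambda_jx_j+u_1$, with distinct real $\lambda_j$ that are not roots of $a$. The resulting pair $(A,B)$ is reachable and $A$ is cyclic. Take a row $\gamma_0$ with $(A,\gamma_0)$ observable, and set
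$$C=\operatorname{col}(\gamma_0,\gamma_0A^n,\dots,\gamma_0A^{(p-1)n}).$$
This plant is admissible, and $f$ has the form (3) with $\gamma=[\gamma'\ \ 0]$. Here $(g,\gamma)\ne0$ because $b\ne0$. ∎

### B. Proof of Theorems 1 and 1′

For a monic polynomial $q$ with roots $\lambda_i$, counted with multiplicity, let $\omega_q(z)=\prod_i(z-e^{\lambda_iT})$. The function
$$\frac{\omega_q(e^{sT})}{q(s)}=\prod_i\frac{e^{sT}-e^{\lambda_iT}}{s-\lambda_i}\tag{4}$$
is entire. Up to a shift, it is the transform of an exponential B-spline [11]. It is also *nonnegative on $\mathbb R$, wherever the roots lie*: a real root contributes a positive factor, and a conjugate pair contributes a squared modulus.

The next lemma combines this observation with the classical sign-change argument for Angelesco systems [12, Ch. 4].

**Lemma 2.** *Let Assumption 1′ hold on $[0,NT]$. Let $q$ be monic of degree $\nu\geq1$, and let $\omega\ne0$ be a polynomial such that $\psi(s)=\omega(e^{sT})/q(s)$ is entire and nonnegative on $\mathbb R$. If a $(q,b)$-response $f$ vanishes at $0,T,\dots,NT$ and $N\ge\deg\omega+m\nu-1$, then $b=0$.*

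*Proof.* Since $\psi$ is entire and $\omega(E)[t^ie^{\lambda t}]=\partial_s^i[\omega(e^{sT})e^{st}]_{s=\lambda}$, the operator $\omega(E)$ annihilates $\ker q(D)$.

For real $s$, let $f_{j,s}$ be the zero-state response of $b_j/q$ to the input $e^{st}$. If $q(s)\ne0$, it differs from $b_j(s)e^{st}/q(s)$ by an element of $\ker q(D)$. Hence
$$(\omega(E)f_{j,s})(t)=b_j(s)\psi(s)e^{st},$$
and by continuity this holds for all real $s$.

Each $u_j$ is bounded on $[0,NT]$ by convexity. Fubini's theorem then shows that $f-\sum_j\int f_{j,s}\,\mathrm d\sigma_j(s)$ belongs to $\ker q(D)$. Since $(\omega(E)f)(kT)=0$ for $0\le k<m\nu$, it follows that
$$\sum_{j=1}^m\int P(e^{sT})\,b_j(s)\,\psi(s)\,\mathrm d\sigma_j(s)=0\quad\text{whenever }\deg P<m\nu.\tag{5}$$

Enlarge the intervals of Assumption 1′ to a partition $I_1,\dots,I_m$ of $\mathbb R$ into intervals. On $I_j$, let $\tilde b=b_j$ if $b_j\neq0$, and $\tilde b=1$ otherwise. The function $\tilde b$ changes sign at no more than $m(\nu-1)+m-1=m\nu-1$ points $s_i$. Choose the sign of $P(z)=\pm\prod_i(z-e^{s_iT})$ so that $P(e^{sT})\tilde b(s)\ge0$ on $\mathbb R$.

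Every term of (5) is then nonnegative. If $b_j\ne0$, the $j$th integrand has finitely many real zeros, while $\sigma_j$ has infinite support. The $j$th term is then positive, which contradicts (5). ∎

Suppose that the experiment is not universal. Lemma 1(a) gives a $(q,b)$-response that vanishes on the grid, with $q=ad$, $\nu=h+n+1$, and $b\ne0$. Lemma 2 with $\omega=\omega_q$ excludes this when $N\ge(m+1)\nu-1=N_0+n$.

For the filter (2), take instead
$$\omega(z)=(z-e^{-\beta T})(z-e^{-2\beta T})^{\varepsilon_n}\,\omega_a(z).$$
The function $e^{sT}-e^{-\beta T}$ vanishes at all points $-\beta+2\pi\mathrm ik/T$, and the quadratic factors in (2) are positive on $\mathbb R$. Hence $\psi$ is again entire and nonnegative on $\mathbb R$. Now $\deg\omega=h+1+\varepsilon_n$, so $N\ge N_0+\varepsilon_n$ suffices. ∎

### C. Proof of Theorems 2 and 2′

A dimension count alone is not enough, because the plant that it produces must be reachable.

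**Lemma 3.** *Fix an input, $M$ distinct nonnegative instants, an integer $l\ge1$, and a subspace $V\subset\mathbb R^M$ of codimension less than $(m+1)l$. For all $(\lambda_1,\dots,\lambda_l)$ in an open dense subset of $\mathbb R^l$, there are constant rows $b_1,\dots,b_l$, all nonzero, and solutions of $\dot x_j=\lambda_jx_j+b_ju$ such that the sample vector of $\sum_jx_j$ lies in $V$.*

*Proof.* Let $F(\lambda):\mathbb R^{1+m}\to\mathbb R^M/V$ send $(x(0),b)$ to the class of the sample vector of the solution of $\dot x=\lambda x+bu$. Its first column $F_0(\lambda)$ is the class of the samples of $e^{\lambda t}$. As $\lambda$ ranges over $\mathbb R$, these columns span $\mathbb R^M/V$.

Let $G=[F(\lambda_1)\ \cdots\ F(\lambda_l)]$. Let $G_i$ be $G$ without its $i$th block, and let $G_i'=[G_i\ \ F_0(\lambda_i)]$. These matrices are analytic in $(\lambda_1,\dots,\lambda_l)$, so they all attain their maximal ranks on an open dense set. Fix a point of this set. By symmetry, $\dim\ker G_i$ does not depend on $i$.

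By the bound on the codimension, $\ker G\ne0$. Hence $\dim\ker G>\dim\ker G_i$ for some $i$, and therefore for every $i$. Thus, for every $i$, some vector of $\ker G$ has a nonzero $i$th block.

Suppose that $b_i=0$ throughout $\ker G$. Then $F_0(\lambda_i)\in\operatorname{im}G_i$, so $\operatorname{rank}G_i'=\operatorname{rank}G_i$. Since the rank of $G_i'$ is maximal, $F_0(\lambda)\in\operatorname{im}G_i$ for all real $\lambda$. So $G_i$ is surjective, and $\ker G$ contains vectors with arbitrary $b_i$, a contradiction.

Each condition $b_i=0$ therefore defines a proper subspace of $\ker G$. A vector outside these $l$ subspaces proves the lemma. ∎

Let the experiment be universal. Let $V\subset\mathbb R^{N+1}$ consist of the samples at $t_0,\dots,t_N$ of all $(d,g)$-responses, for all $g$ with $\deg g\le n$. The parameters $(g,\rho)$ of these responses form a space of dimension $(m+1)(n+1)$.

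By Lemma 1(b) with $a=1$, zero samples force $g=0$. The kernel of the sampling map thus consists of the elements of $\mathcal T$ with zero samples, and has dimension $n-\dim\mathcal T_N$. Therefore
$$\operatorname{codim}V=N-m(n+1)-\dim\mathcal T_N.$$

If $N<N_0+\dim\mathcal T_N$, this codimension is less than $(m+1)h$. Apply Lemma 3 with $l=h$ and distinct $\lambda_j$ that are not roots of $d$, and let $a=\prod_j(s-\lambda_j)$. Subtracting a suitable $(d,g)$-response from $\sum_jx_j$ gives an $(ad,b)$-response that vanishes at $t_0,\dots,t_N$, where
$$\frac b{ad}=\sum_j\frac{b_j}{s-\lambda_j}-\frac gd.$$
Since $b(\lambda_j)=a'(\lambda_j)d(\lambda_j)b_j\ne0$, Lemma 1(b) contradicts universality. Hence $N\ge N_0+\dim\mathcal T_N$, and in particular $N\geq n$.

If $n$ is odd, then $c$ has a real root $\lambda\ne-\beta$. The transient $e^{\lambda t}-e^{-\beta t}$ is nonzero at $t_1$, so $\dim\mathcal T_N\ge\varepsilon_n$.

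If $c$ has only real roots, a nonzero solution of $d(D)e=0$ has at most $n$ real zeros by Rolle's theorem. If the experiment is uniform and distinct roots of $d$ have distinct values $e^{\lambda T}$, such a solution cannot vanish at all of $0,T,\dots,nT$. In both cases $\dim\mathcal T_N=n$. ∎

### D. Proof of Corollary 1

Let two systems have transfer functions $b_1/a_1$ and $b_2/a_2$, where $a_1,a_2$ are their characteristic polynomials. The difference of their outputs is an $(a_1a_2,\,b_1a_2-b_2a_1)$-response. If it vanishes at $0,T,\dots,(4n-1)T$, then Lemma 2 with $\omega=\omega_{a_1a_2}$ gives $b_1a_2=b_2a_1$.

For the converse, apply Lemma 3 with $M=4n-1$, $V=0$, $l=2n$, and distinct $\lambda_j$. The outputs $\sum_{j\le n}x_j$ and $-\sum_{j>n}x_j$ have equal samples. They come from minimal systems of order $n$ with disjoint sets of poles. ∎

### E. Proof of Theorem 3

Let $\nu=2n+1$ and $\kappa=\lfloor n/2\rfloor$, so that $r=\nu+\kappa$ and $N=2\nu-1$. Only the values of $u$ near $0$ matter, so assume that $u$ is smooth and compactly supported on $\mathbb R$.

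Define a functional on polynomials by $L(g)=(g(D)u)(0)$. For any real linear functional $\Lambda$ on polynomials and any $z\in\mathbb C$, let
$$H_k[\Lambda]=[\Lambda(s^{i+j})]_{i,j=0}^{k-1},\qquad \Lambda_z(g)=\Lambda\big((s-z)(s-\bar z)g\big).$$
Then $H_k[L]=H_k(0)$. Polynomials are identified with their coefficient vectors.

*Step 1: elimination of the initial conditions.* Let
$$(M_\lambda g)(t)=\int_0^Te^{\lambda(T-\tau)}g(t+\tau)\,\mathrm d\tau.$$
These operators commute with each other and with $D$ and $E$, and $M_\lambda(D-\lambda)=E-e^{\lambda T}$. Let $q$ be monic of degree $\nu$, and let $M_q$ be the product of the $M_\lambda$ over its roots. Every $(q,b)$-response satisfies $\omega_q(E)f=M_qb(D)u$. So, if $f$ vanishes at $0,T,\dots,NT$, then
$$\Big(\big(\tfrac{E-1}{T}\big)^kM_q\,b(D)u\Big)(0)=0,\qquad 0\le k<\nu.\tag{6}$$

Conversely, suppose that (6) holds and that $\lambda\mapsto e^{\lambda T}$ is injective on the set of roots of $q$. The samples at $0,T,\dots,NT$ of any $(q,b)$-response then satisfy the recurrence with characteristic polynomial $\omega_q$. By injectivity, every solution of this recurrence is the sample sequence of an element of $\ker q(D)$. Subtracting that element gives a $(q,b)$-response that vanishes at $0,T,\dots,NT$.

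*Step 2: limits of $M_\lambda$.* Let $\|g\|_k=\max_{i\le k}\sup|g^{(i)}|$. Write $X_T\to X$ if, for every $k$, one has $\|(X_T-X)g\|_k\le o(1)\|g\|_{k+2}$ as $T\to0$, uniformly in $g$. The limits below are differential operators with constant coefficients. Hence finite products of these operators, applied to a derivative of $u$, converge as well. In particular, $(E-1)/T\to D$.

With $\xi=\lambda T$, integration by parts gives
$$\lambda (M_\lambda g)(t)=(e^\xi-1)g(t)+T\int_0^1\big(e^{\xi(1-\theta)}-1\big)g'(t+T\theta)\,\mathrm d\theta.\tag{7}$$
Let $\lambda$ depend on $T$, and let $\mathcal Z=2\pi\mathrm i(\mathbb Z\setminus\{0\})$. There are two cases.

(A) Suppose that $\operatorname{dist}(\xi,\mathcal Z)$ is bounded away from zero. Then $(e^{\xi\theta}-1)/(e^\xi-1)$, read as $\theta$ at $\xi=0$, is uniformly bounded for $\theta\in[0,1]$. For $|\xi|\le1$ this follows from continuity. For $|\xi|\geq1$ it follows because $|e^\xi-1|/\max(1,|e^\xi|)$ is bounded away from zero. By (7),
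$$\Big(\int_0^Te^{\lambda\tau}\,\mathrm d\tau\Big)^{-1}M_\lambda\to1.$$

(B) Suppose that $\operatorname{dist}(\xi,\mathcal Z)\to0$. Then the kernel in (7) is bounded, and its integral $(e^\xi-1)/\xi-1$ tends to $-1$. Therefore
$$-\frac\lambda TM_\lambda-(D-\zeta_T)\to0,\qquad \zeta_T=\frac{e^\xi-1}{T}.$$
If $\zeta_T\to z$, a nonzero multiple of $M_\lambda$ tends to $D-z$. If $|\zeta_T|\to\infty$, a nonzero multiple tends to $1$. For $\lambda=z\pm2\pi\mathrm i/T$, the limit is $D-z$, uniformly for $z$ in compact sets.

In both cases, conjugate roots give conjugate normalized operators.

*Step 3: the definite case.* Suppose that universality fails along a sequence $T\to0$. By Lemma 1(a), equation (6) holds with $q=a_Td$ and a polynomial $b_T$ of unit norm and degree less than $\nu$. Pass to a subsequence along which $b_T\to b\neq0$ and each root of $q$ falls under one of the alternatives of Step 2.

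The roots of $d$ and the real roots of $a_T$ fall under (A). Hence a nonzero multiple of $M_q$ tends to $Q(D)\bar Q(D)$, where $Q$ is a monic complex polynomial of degree at most $\kappa$, and $\bar Q$ has the conjugate coefficients.

In the limit, (6) gives $L(s^kQ\bar Qb)=0$ for $k<\nu$, and thus $L(Q\bar Qb^2)=0$. Write $Qb=g_1+\mathrm ig_2$ with real polynomials $g_1,g_2$. These have degree less than $r$ and are not both zero, yet $L(g_1^2)+L(g_2^2)=0$. This is impossible if $H_r[L]$ is definite.

*Step 4: a property of indefinite Hankel matrices.*

**Lemma 4.** *Let $H=H_k[\Lambda]$ be nonsingular and indefinite, with inertia $(k_+,k_-)$. Then $H_{k-1}[\Lambda_z]$ has inertia $(k_+-1,k_-)$ on one nonempty open subset of the upper half-plane, and inertia $(k_+,k_--1)$ on another. Moreover, for $z$ outside a finite set, every nonzero $b\in\ker H_{k-1}[\Lambda_z]$ has degree exactly $k-2$.*

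*Proof.* Give the complex polynomials of degree less than $k$ the nondegenerate Hermitian form $\langle f,g\rangle=\Lambda(f\bar g)$. Let
$$v(s)=\operatorname{col}(1,\dots,s^{k-1}),\qquad R(s,w)=v(s)^\top H^{-1}v(w),\qquad R_z=R(\cdot,\bar z).$$
Then $\langle f,R_z\rangle=f(z)$. The hyperplane $R_z^\perp$ therefore has the basis $(s-z)s^i$, $0\le i\le k-2$, whose Gram matrix is $H_{k-1}[\Lambda_z]$. The first claim follows once $\langle R_z,R_z\rangle=R(z,\bar z)$ is shown to take both signs in the upper half-plane.

By Lander's theorem [13], the inverse of a real nonsingular Hankel matrix is a Bezoutian. That is, there are real polynomials $P_1,P_2$ such that
$$R(s,w)=\frac{P_1(s)P_2(w)-P_2(s)P_1(w)}{s-w}.$$
Suppose that $R(z,\bar z)\ge0$ whenever $\operatorname{Im}z>0$. Then $\operatorname{Im}(P_1/P_2)\ge0$ there. A real rational function with this property has the form $\alpha s+\alpha_0-\sum_{j\geq1}\alpha_j/(s-x_j)$, with real $\alpha_0$, real poles $x_j$, and $\alpha,\alpha_1,\alpha_2,\ldots\ge0$. Consequently,
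$$R(s,w)=\alpha P_2(s)P_2(w)+\sum_{j\geq1}\alpha_j\frac{P_2(s)}{s-x_j}\,\frac{P_2(w)}{w-x_j}.$$
This is a positive semidefinite kernel, so $H^{-1}\succeq0$, a contradiction. The opposite sign is excluded by replacing $\Lambda$ with $-\Lambda$.

Finally, let $b\ne0$ lie in $\ker H_{k-1}[\Lambda_z]$. Then $(s-z)b$ is orthogonal to $R_z^\perp$, and so it is a nonzero multiple of $R_z$. The coefficient of $s^{k-1}$ in $R_z$ is the last entry of $H^{-1}v(\bar z)$. This is a nonzero polynomial in $\bar z$, which proves the second claim. ∎

*Step 5: the indefinite case.* Apply Lemma 4 $\kappa-1$ times, each time lowering an entry of the inertia that is at least $2$. This gives distinct points $z_2,\dots,z_\kappa$ in the upper half-plane, none a root of $d$, such that $H_{\nu+1}[\Lambda]$ is nonsingular and indefinite for
$$\Lambda(g)=L\Big(g\prod_{j=2}^\kappa(s-z_j)(s-\bar z_j)\Big).$$

Apply Lemma 4 once more. There is a compact path $\Gamma$ in the open upper half-plane at whose endpoints $\det H_\nu[\Lambda_z]$ has opposite signs. Choose it to avoid $z_2,\dots,z_\kappa$, the roots of $d$, and the finite set of the lemma. The set
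$$\Sigma=\{(z,b):\ z\in\Gamma,\ \|b\|=1,\ H_\nu[\Lambda_z]b=0\}$$
is compact, and all its polynomials $b$ have degree exactly $\nu-1$. Hence there is $R_0>0$ such that every polynomial of degree less than $\nu$ that is sufficiently close to these has all its roots in $|s|<R_0$.

For $z_1=z\in\Gamma$, let $a_{T,z}$ be the monic real polynomial with the roots
$$z_j+2\pi\mathrm i/T,\qquad \bar z_j-2\pi\mathrm i/T,\qquad j=1,\dots,\kappa,$$
and, if $n$ is odd, the further root $-R_0$. Let $q=a_{T,z}d$.

After the normalization of Step 2, equation (6) reads $G_T(z)b=0$. Here $G_T(z)$ is a real $\nu\times\nu$ matrix that is continuous in $z$ and tends to $H_\nu[\Lambda_z]$ uniformly on $\Gamma$. For every small $T$, its determinant changes sign along $\Gamma$. So there are $z(T)\in\Gamma$ and a real unit vector $b_T$ with $G_T(z(T))b_T=0$.

By compactness, the distance from $(z(T),b_T)$ to $\Sigma$ tends to zero. For small $T$, the roots of $b_T$ thus lie in $|s|<R_0$, while those of $a_{T,z(T)}$ do not.

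The exponentials $e^{\lambda T}$ of the roots of $q$ are those of the points $z_j$, $\bar z_j$, the roots of $d$, and possibly $-R_0$. These points stay bounded, and distinct roots of $q$ correspond to distinct points. Hence, for small $T$, the injectivity required in Step 1 holds. Step 1 gives a $(q,b_T)$-response that vanishes at $0,T,\dots,NT$, and Lemma 1(b) shows that the experiment is not universal. ∎

### F. Proof of Theorem 4

Statement (ii) implies (i) by Theorem 1, applied to the measure $e^{s\tau}\mathrm d\sigma(s)$. The sign of $u$ does not affect universality.

Assume (i). The determinant of $H_k(t)$ is the Wronskian of $u,u',\dots,u^{(k-1)}$. If it vanished on an interval, these functions would be linearly dependent on a subinterval, so $g(D)u=0$ there for some polynomial $g\ne0$. Take $n\ge\max(1,\deg g)$ and a window inside that subinterval. The zero function is then a $(d,g)$-response, and Lemma 1(b) with $a=1$ contradicts (i).

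By Baire's theorem, there is therefore a dense set of $t\in I$ at which all the matrices $H_k(t)$ are nonsingular. At each such point, Theorem 3 shows that $H_k(t)$ is definite for arbitrarily large $k$, and hence for all $k$, with the sign of $u(t)$.

Fix one such point $t_*$ and change sign so that $u(t_*)>0$. Let $J$ be the component of $\{u>0\}$ that contains $t_*$. By continuity, $H_k(t)\succeq0$ on $J$ for all $k$. The rest of the argument follows the Bernstein–Widder theory of exponentially convex functions [14, Ch. VI].

On $J$, one has $u^{(2k)}\ge0$ and $(u^{(2k+1)})^2\le u^{(2k)}u^{(2k+2)}$. If $[t-\eta,t+\eta]\subset J$, Taylor's formula with its nonnegative remainder gives
$$2\sum_{k\ge0}\frac{u^{(2k)}(t)\,\eta^{2k}}{(2k)!}\le u(t+\eta)+u(t-\eta).\tag{8}$$
These inequalities give locally uniform Cauchy estimates for all derivatives, so $u$ is analytic on $J$.

Since all $H_k(t_*)$ are positive definite, Hamburger's theorem [14, Ch. III] gives a positive measure $\sigma_*$ with infinite support and moments $u^{(k)}(t_*)$. By (8), $\int\cosh(\eta s)\,\mathrm d\sigma_*<\infty$ for small $\eta$. Hence, near $t_*$,
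$$u(t)=\int e^{s(t-t_*)}\,\mathrm d\sigma_*(s).\tag{9}$$

By Landau's theorem [14, Ch. II, §5], a finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point of that transform. Since $u$ is analytic on $J$, equation (9) holds throughout $J$.

If $J$ had an endpoint in $I$, then $u$ would vanish there, whereas Fatou's lemma applied to (9) makes it positive. Thus $J=I$, and (ii) holds with $\mathrm d\sigma=e^{-st_*}\mathrm d\sigma_*$. ∎
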